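\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\mv}{\overline{\vol}(\cS_T)}
\newcommand{\mg}{\overline{\gamma}_T}

\title{A Simpler Analysis of Local Solvers for Graph Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local solvers approximate graph diffusion vectors, such as Personalized PageRank (PPR) and Katz centrality, by updating only nodes with large residuals. Bai, Zhou, Yang, and Xiao bounded their runtime by the minimum of the classical $1/(\alpha\epsilon)$ and a quantity determined by the evolving active sets. Existing proofs derive a recurrence for the residual norm of each solver and then treat the claims one at a time. This paper reads all the runtime claims, with the same constants, from a single Riemann sum of $1/z$. The proof needs no auxiliary lemma and covers sequential and parallel updates together. It also carries over to Katz centrality for every $\alpha<1/\|A\|_2$, where the residual norm can increase.
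\end{abstract}

\section{Introduction}

Graph diffusion equations (GDEs) describe how mass placed on a source node spreads through a graph. The basic example is PPR. Given a source $s$ and a damping factor $\alpha\in(0,1)$, the PPR vector $f$ solves
\begin{equation}\label{eq:ppr}
\big(I-(1-\alpha)AD^{-1}\big)f=\alpha e_s ,
\end{equation}
where $A$ and $D$ are the adjacency and degree matrices. The push method of \cite{acl} approximates $f$ to degree-normalized error $\epsilon$ with $O(1/(\alpha\epsilon))$ operations.

The main theorem of Bai et al.\ \cite[Theorem 3.3]{bai} refines this guarantee. It makes four claims: the worst-case bound, an \emph{evolving bound} in terms of the active sets, a comparison between the two, and the error bound. To our knowledge, the simplest existing proofs of such statements follow one common plan \cite{bai,zhou24,huang}. They establish monotonicity and a contraction for the residual norm, once for each solver, and then give a separate argument for each claim.

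We index the run by the mass that the estimate still lacks. This mass starts at $1$ and, by definition, falls by exactly the amount pushed. The iterations therefore cut an interval into pieces, and the residual ratios in the evolving bound form the lower Riemann sum of $1/z$ on those pieces. This sum lies between the length of the interval and the integral. \textbf{The contributions are as follows.}

\begin{itemize}
\item[--] We prove all of \cite[Theorem 3.3]{bai}, obtaining its three runtime claims from one chain of inequalities. The proof has no residual recurrence, product of contraction factors, or sum over paths.
\item[--] The proof does not depend on how updates are grouped, so it covers LocalSOR, LocalGD, and all block schedules at once.
\item[--] The same chain bounds the runtime for Katz centrality wherever the Katz series converges. We also correct a constant in the Katz bounds of \cite{bai}.
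\end{itemize}

\noindent\emph{Appendix~\ref{app:related} credits the known ingredients. The complete proof of the main theorem is Appendix~\ref{app:main}.}

\section{GDEs and Existing Local Solvers}

\textbf{Notations.} The graph is finite, simple, and undirected, with no isolated nodes. Its degree vector is $d$, and $\vol(\cS)=\sum_{u\in\cS}d_u$. The vector $r_B$ agrees with $r$ on the node set $B$ and vanishes elsewhere. Inequalities between vectors or matrices are entrywise.

\medskip\noindent\textbf{PPR and Katz centrality.} Both have the form $Qf=b$ with $Q=I-M$. An estimate $x$ has residual $r=b-Qx=Q(f-x)$. A node $u$ is \emph{active} if $r_u\ge\theta d_u$, with the following parameters.
\begin{center}
\begin{tabular}{c|c|c|c}
\toprule
Equation & $M$ & $b$ & $\theta$\\\midrule
PPR & $(1-\alpha)AD^{-1}$ & $\alpha e_s$ & $\alpha\epsilon$\\
Katz & $\alpha A$ & $e_s$ & $\epsilon$\\\bottomrule
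\end{tabular}
\end{center}

\noindent\textbf{Local updates.} A \emph{push} on a nonempty set $B$ of active nodes is
\begin{equation}\label{eq:push}
\boxed{\quad x\leftarrow x+r_B,\qquad r\leftarrow (r-r_B)+Mr_B.\quad}
\end{equation}
LocalSOR with relaxation parameter $\omega=1$ pushes one node at a time. LocalGD pushes the whole active set at once.\footnote{In \cite{bai}, LocalGD for PPR is introduced on the symmetrized system. Multiplying its vectors by $D^{1/2}$, as the analysis there does, gives \eqref{eq:push}.}

\section{Simpler Analysis via a Riemann Sum}

We first recall the process of \cite{bai} in a form that includes both solvers, and then state the bounds.

\subsection{Local diffusion process}

\begin{definition}[Local diffusion process]\label{def:process}
Start from $x^{(0)}=0$ and $\cS_0=\{s\}$. Iteration $t$ takes $(x^{(t)},r^{(t)})$ to $(x^{(t+1)},r^{(t+1)})$ by pushing, in turn, the blocks of a partition of a nonempty set $\cS_t$. Each node must be active when it is pushed. The process may stop after $T\ge1$ iterations only if $\|D^{-1}r^{(T)}\|_\infty\le\theta$.

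Let $m_t$ be the mass pushed in iteration $t$, that is, the sum of $\|r_B\|_1$ over its pushes. The runtime, the residual ratios, and their sum are
\[
\cT=\sum_{t<T}\vol(\cS_t),\qquad \gamma_t=\frac{m_t}{\|r^{(t)}\|_1},\qquad \Gamma=\sum_{t<T}\gamma_t .
\]
Write $\mv=\cT/T$, $\mg=\Gamma/T$, and $\cI_T=\supp(r^{(T)})$. Thus $\mv/\mg=\cT/\Gamma$.
\end{definition}

Singleton blocks give LocalSOR, and a single block gives LocalGD. In both cases $\gamma_t$ is the ratio defined in \cite{bai}.

\subsection{Sequential and parallel updates for PPR}

\begin{theorem}[Sublinear runtime bound for PPR]\label{thm:main}
Let $\alpha\in(0,1)$ and $0<\epsilon\le1/d_s$. Every local diffusion process for \eqref{eq:ppr} stops. With $C=1/((1-\alpha)|\cI_T|)$, it satisfies
\[
\cT\le\min\left\{\frac1{\alpha\epsilon},\ \frac{\mv}{\alpha\mg}\ln\frac C\epsilon\right\},\qquad
\frac{\mv}{\mg}\le\frac1\epsilon,\qquad
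\|D^{-1}(x^{(T)}-f)\|_\infty\le\epsilon .
\]
\end{theorem}

For LocalSOR this is \cite[Theorem 3.3]{bai}, and for LocalGD it is the PPR part of \cite[Corollary 3.6]{bai}. If $E_T$ is the mass missing from the final estimate, the three runtime claims are contained in
\[
\alpha\epsilon\cT\ \le\ 1-E_T\ \le\ \alpha\Gamma\ \le\ \ln\frac1{E_T}\ \le\ \ln\frac C\epsilon .
\]
Table~\ref{tab:compare} shows which parts of the original proof are replaced.

\begin{table}[ht]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\smallskip
\begin{tabular}{l|p{6.6cm}|p{4.3cm}}
\toprule
Claim & Proof in \cite{bai} & Proof here\\\midrule
Worst-case bound & Telescope a per-push residual identity & First link of the chain\\
Comparison & A second summation, using monotonicity & First two links\\
Evolving bound & A contraction theorem, then a lower bound on the final residual & Last two links\\
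Error bound & Symmetry of PPR, by path reversal & Multiply by $Q^{-1}\ge0$\\
LocalGD & A second contraction theorem and proof & No further argument\\\bottomrule
\end{tabular}
\end{table}

\subsection{General matrices and under-relaxation}

Our proof does not use the two preparatory results \cite[Theorems 3.2 and 3.5]{bai}. For completeness, the next statement contains both.

\begin{theorem}[Properties of the process]\label{thm:general}
Let $M=\beta P$ with $\beta\ge0$ and $P\ge0$, let $r^{(0)}\ge0$, and let $\omega\in(0,1]$. Allow pushes on arbitrary sets, with $\omega r_B$ in place of $r_B$ in \eqref{eq:push}, and keep the definition of $m_t$ as the sum of the $\|r_B\|_1$. Suppose that $\|Pr_B\|_1\le P_{\max}\|r_B\|_1$ at each push, where $\delta=1-\beta P_{\max}>0$. Then $r$ stays nonnegative, no push increases $\|r\|_1$, and
\[
\omega\delta\,\mg\,T\le\ln\frac{\|r^{(0)}\|_1}{\|r^{(T)}\|_1}\qquad\text{whenever } r^{(T)}\ne0 .
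\]
\end{theorem}

The inequality $\|Pr_B\|_1\le P_{\max}\|r_B\|_1$ is automatic when $P_{\max}$ is the largest column sum of $P$.

\section{Application to Katz Centrality}

The Katz bounds of \cite{bai} require $\alpha<1/d_{\max}$, while the experiments there use $\alpha=1/(\|A\|_2+1)$. In the larger range the residual norm need not decrease. On a star with $k$ leaves, source at the center, and $1/k<\alpha<1/\sqrt k$, the first push raises it from $1$ to $\alpha k$. The missing mass still decreases, so the proof of Theorem~\ref{thm:main} yields the following.

\begin{corollary}[Runtime bound for Katz]\label{cor:katz}
Let $0<\alpha<1/\|A\|_2$ and $0<\epsilon\le1/d_s$. Put $Q=I-\alpha A$, $f=Q^{-1}e_s$, and $F=\|f\|_1$, and let $\kappa$ be the largest column sum of $Q^{-1}$. Every local diffusion process for Katz stops, with $0\le f-x^{(T)}\le\epsilon Q^{-1}d$ and
\[
\cT\le\min\left\{\frac F\epsilon,\ \frac{\kappa\,\mv}{\mg}\ln\frac{F}{\alpha\epsilon|\cI_T|}\right\},\qquad \frac{\mv}{\mg}\le\frac F\epsilon .
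\]
If moreover $\delta=1-\alpha d_{\max}>0$, then
\[
\cT\le\min\left\{\frac1{\delta\epsilon},\ \frac{\mv}{\delta\mg}\ln\frac{1}{\alpha\epsilon|\cI_T|}\right\},\qquad \frac{\mv}{\mg}\le\frac1\epsilon .
\]
\end{corollary}

\begin{remark}
Corollaries 3.4 and 3.6 of \cite{bai} state the last display with $1-\alpha$ in place of $\alpha$ inside the logarithm. That version fails on a single edge with $\alpha=1/10$ and $\epsilon=1/2$. The process stops after one push, so $\cT=\mv=\mg=|\cI_T|=1$, but the stated bound is $\frac{10}{9}\ln\frac{20}{9}<0.89$. The PPR statements are unaffected.
\end{remark}

\section{Limitations and Conclusion}

Our argument needs nonnegative residuals, so it does not cover LocalSOR with $\omega>1$ or the local Chebyshev method. For Katz with $\alpha\ge1/d_{\max}$, the quantities $F$ and $\kappa$ may grow with the graph. For PPR, the contribution is a simpler proof of known bounds.

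Once a run is indexed by its missing mass, the worst-case bound measures the length of an interval and the evolving bound measures the integral of $1/z$ over it. Neither estimate depends on the order or grouping of the updates.

\appendix

\section{Related Work}\label{app:related}

\textbf{Evolving bounds.} The closest works are \cite{bai} and the concurrent paper \cite{zhou24}, which share a proof strategy. The same strategy is applied to shifted systems in \cite{huang}. We take from \cite{bai} the observation that each nonzero final residual is at least $(1-\alpha)\alpha\epsilon$. The link $1-E_T\le\alpha\Gamma$ is, up to normalization, the runtime lower bound in \cite[Theorem 3.3]{zhou24}. Comparing a sum with $\int dz/z$ is a standard device, and it plays the role that $\ln(1-y)\le-y$ has in \cite{bai}. What we add is the single chain that gives all the runtime claims for all schedules, and its use when the residual norm is not monotone. Our proof of Theorem~\ref{thm:general} only condenses the original ones.

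\medskip\noindent\textbf{Local methods for PPR.} Charging the cost of a push to the mass it moves is due to \cite{acl}, and was extended to parallel pushes in \cite[Theorem 3]{shun}. For PPR, the missing mass is proportional to the residual norm. This is classical; see \cite{bv}, and see \cite[Equation (5)]{wy} for its derivation by summing the linear system. The error bound by positivity of $Q^{-1}$ is also standard and appears, for example, in \cite[Proposition 1]{zhou26}. Different algorithms now achieve a better dependence on $\alpha$ \cite{wy,cui,zhou26}.

\medskip\noindent\textbf{Local methods for Katz.} Push for Katz scores is analyzed in \cite{bonchi}, through the residual norm when $\alpha<1/d_{\max}$ and as coordinate descent beyond that range. For Katz, the missing mass is a weighted $\ell_1$ norm of the residual. Such norms are used to study relaxation methods in \cite{fs}.

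\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:main} (sublinear runtime bound for PPR)}\label{app:main}

\begin{proof}
The matrix $AD^{-1}$ is nonnegative, has unit column sums, and fixes $d$. Hence
\[
Q^{-1}=\sum_{k\ge0}M^k\ge0,\qquad \one^\top Q=\alpha\one^\top,\qquad Qd=\alpha d .
\]
A push resets some residuals to zero and then sends $(1-\alpha)r_u/d_u\ge(1-\alpha)\alpha\epsilon$ from each pushed node $u$ to each of its neighbors. The initial entry $\alpha$ is also at least this large, as $\epsilon\le1$. So $r$ is never the zero vector, and each nonzero entry is at least $(1-\alpha)\alpha\epsilon$.

Let $E_t=\one^\top(f-x^{(t)})$ be the missing mass. Summing the entries of $r^{(t)}=Q(f-x^{(t)})$ gives $\|r^{(t)}\|_1=\alpha E_t$. In particular,
\begin{equation}\label{eq:ends}
E_0=1,\qquad E_t\ge(1-\alpha)\epsilon\,|\supp(r^{(t)})|>0 .
\end{equation}
Iteration $t$ adds mass $m_t$ to $x$, so $E_t-E_{t+1}=m_t$. Since pushed nodes are active, $m_t\ge\alpha\epsilon\vol(\cS_t)$. After any number $T\ge1$ of iterations, therefore,
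\begin{equation}\label{eq:chain}
\boxed{\ \alpha\epsilon\cT\ \le\ 1-E_T\ \le\ \underbrace{\sum_{t<T}\frac{E_t-E_{t+1}}{E_t}}_{=\ \alpha\Gamma}\ \le\ \int_{E_T}^1\frac{dz}z\ \le\ \ln\frac C\epsilon .\ }
\end{equation}
The two middle inequalities hold because $1\le1/E_t\le1/z$ for $z\in[E_{t+1},E_t]$, and the last follows from \eqref{eq:ends}.

The first link gives $T\le\cT\le1/(\alpha\epsilon)$, so the process stops. The first two links give $\cT/\Gamma\le1/\epsilon$. The last two, multiplied by $\cT/(\alpha\Gamma)$, give $\cT\le\frac{\cT}{\alpha\Gamma}\ln\frac C\epsilon$. As $\cT/\Gamma=\mv/\mg$, these are the three runtime claims.

Finally, the stop condition gives $0\le Q(f-x^{(T)})\le\alpha\epsilon d=Q(\epsilon d)$. Multiplying by $Q^{-1}\ge0$ yields $0\le f-x^{(T)}\le\epsilon d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general} (properties of the process)}

\begin{proof}
A push replaces $r\ge0$ by $(r-\omega r_B)+\omega\beta Pr_B$. Both terms are nonnegative, and their total mass is at most $\|r\|_1-\omega\delta\|r_B\|_1$. This proves the first two claims. With $R_t=\|r^{(t)}\|_1$, it also gives
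\[
\omega\delta\,\Gamma\le\sum_{t<T}\frac{R_t-R_{t+1}}{R_t}\le\int_{R_T}^{R_0}\frac{dz}z=\ln\frac{R_0}{R_T}. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:katz} (runtime bound for Katz)}

\begin{proof}
A pushed node $u$ now sends $\alpha r_u\ge\alpha\epsilon$ to each neighbor. The initial entry is $1\ge\alpha\epsilon$, since $\|A\|_2\ge1$ and $\epsilon\le1$. As before, $r$ is never the zero vector, and its nonzero entries are at least $\alpha\epsilon$.

Let $R_t=\|r^{(t)}\|_1$ and $E_t=\one^\top(f-x^{(t)})=\one^\top Q^{-1}r^{(t)}$. Then $E_0=F$ and $E_t-E_{t+1}=m_t\ge\epsilon\vol(\cS_t)$. The column sums of $Q^{-1}=\sum_{k\ge0}\alpha^kA^k\ge I$ lie in $[1,\kappa]$, so $0<R_t\le E_t\le\kappa R_t$. Hence $1/F\le1/R_t\le\kappa/z$ for $z\in[E_{t+1},E_t]$, and the chain becomes
\[
\frac{\epsilon\cT}F\le\frac{F-E_T}F\le\underbrace{\sum_{t<T}\frac{E_t-E_{t+1}}{R_t}}_{=\ \Gamma}\le\kappa\int_{E_T}^F\frac{dz}z\le\kappa\ln\frac F{\alpha\epsilon|\cI_T|}.
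\]
This gives termination and the first display of the corollary. Multiplying $0\le r^{(T)}\le\epsilon d$ by $Q^{-1}$ gives the error bound.

If $\delta>0$, then $F\le\sum_{k\ge0}(\alpha d_{\max})^k=1/\delta$, so $\cT\le1/(\delta\epsilon)$. Apply Theorem~\ref{thm:general} with $P=A$, $\beta=\alpha$, $P_{\max}=d_{\max}$, and $\omega=1$. It gives $R_t\le1$, whence $\Gamma\ge\sum_{t<T}m_t\ge\epsilon\cT$. It also gives $\delta\Gamma\le\ln(1/R_T)\le\ln\big(1/(\alpha\epsilon|\cI_T|)\big)$. These are the two remaining claims.
\end{proof}

\end{document}
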